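# Deciding When to Explore Is Hard: The Price of Temporal Locality in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Informational rewards pay an agent for learning about a hidden state. PROBE (Xie et al., 2024) carries them from meta-reinforcement learning, where that state is fixed, to POMDPs, where it changes. We show that this step crosses a computational barrier. We measure an algorithm by its *overhead*: how many times more it spends on sensing than an optimal agent in order to nearly match that agent's return. For hidden Markov dynamics with state space $\mathcal S$ and horizon $T$, exactly maximizing information about present and future states has overhead $O(\log|\mathcal S|)$. Greedily following PROBE's temporally local reward is efficient and has overhead $O(T\log|\mathcal S|)$. Our main theorem is that a polynomial loss in the horizon is unavoidable. Under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has overhead $T^{1/150}\operatorname{polylog}|\mathcal S|$. This holds even if the model is known, actions do not affect the state, the task is to guess one bit, and the only exploration decision is when to read one noiseless binary sensor. For a fixed hidden state, the best efficient overhead is $(\log|\mathcal S|)^{1-o(1)}$.

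## 1. Introduction

An agent that pays for its observations must decide when they are worth buying. For example, a driver on roads that never change can study the map once. If closures come and go, she must choose when to check again, and one report may be useful only in combination with another that arrives much later.

Meta-RL handles the first situation by decoupling exploration from the task. DREAM (Liu et al., 2021) rewards an exploration policy for information about a fixed hidden parameter. Xie et al. (2024) seek the same benefit when the hidden state changes. They derive a reward for information about the whole state sequence. They then simplify it by *temporal locality*, keeping only the term for the newest state. Their analysis concerns the number of training episodes. It leaves open whether changing states can be explored as economically as fixed ones by any efficient method.

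Classical hardness results for POMDPs do not answer this question. They rely on actions that steer the hidden state, so they do not isolate the difficulty of gathering information. An informational reward also makes no attempt to be exactly optimal. It buys some unnecessary information to avoid planning, so the fair question is how much extra it must buy.

Our main contribution is to show that for changing states, *every* efficient method must sometimes buy polynomially too much. We pair this with guarantees for both versions of the reward. For hidden dynamics that do not depend on the actions, and at constant accuracy, the results are as follows.

| Overhead | Fixed state | Changing state |
|---|---|---|
| Forward-looking reward, exactly maximized | $O(\log\lvert\mathcal S\rvert)$ | $O(\log\lvert\mathcal S\rvert)$ |
| Local reward, greedy, polynomial time | $O(\log\lvert\mathcal S\rvert)$ | $O(T\log\lvert\mathcal S\rvert)$ |
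| Lower bound for polynomial time | $(\log\lvert\mathcal S\rvert)^{1-o(1)}$ | $T^{\Omega(1)}$ |

Thus the reward before the locality simplification is a sound objective at every horizon. No better architecture, bottleneck or privileged training signal can recover its guarantee efficiently.

## 2. Related Work

Planning in POMDPs is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987) and hard to approximate (Lusena et al., 2001). Informative observations permit quasi-polynomial algorithms (Golowich et al., 2023; Dobson et al., 2026). Privileged states make learning sample-efficient (Lee et al., 2023), with computational guarantees under further conditions (Cai et al., 2024). Our lower bound involves no control problem and survives a polynomial increase in the sensing budget.

For a fixed hidden state, greedy testing has guarantees that depend on the noise model (Golovin et al., 2010; Chen et al., 2015). Exact identification is hard to approximate within a logarithmic factor (Chakaravarthy et al., 2007). The closest work on changing states is that of Krause & Guestrin (2009), who schedule observations of a Markov chain optimally in polynomial time when each observation reveals the whole state. We show what happens when it reveals one bit. Ye et al. (2018) rule out constant-factor approximation of the Kalman filtering error at a fixed sensor budget. Viteri et al. (2026) ask when maximizers of intrinsic rewards can reproduce other policies' evidence, given additional collection time. To our knowledge, no earlier result gives a polynomial lower bound on the budget overhead in this setting.

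Our reduction borrows several ideas. Its algebraic test follows FRI (Ben-Sasson et al., 2018) and BaseFold (Zeilberger et al., 2024). Lemma C.2 adapts a three-way intersection argument of Ben-Sasson et al. (2020) to lists. We use the connectivity secret-sharing scheme of Benaloh and Rudich (see Beimel, 2011). Hirahara (2022) combined secret sharing with probabilistic proofs to show hardness of learning, and self-composition is a standard way to amplify gaps (Alekhnovich et al., 2001). The new steps are soundness against a prover who buys many answers to each question, and an exactly composable implementation by an uncontrolled Markov chain.

The upper bounds use more standard tools. In particular, Appendix B reproves a form of Hellinger subadditivity (Jayram, 2009; Foster et al., 2021).

## 3. Preliminaries and Problem Setup

### 3.1. POMDPs with Costly Sensors

All sets are finite, and $s_0,a_0$ are fixed. Each step $t=1,\dots,T$ proceeds as follows.

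1. The environment draws $(s_t,o_t)\sim p_t(\cdot\mid s_{t-1},a_{t-1})$ and shows $o_t$ for free.
2. The agent adaptively reads any of the sensors offered at this step, each at most once. Sensor $j$ costs $c_j>0$ and returns $y_j\sim f_j(\cdot\mid s_t)$, independently given $s_t$.
3. With history $h_t$, the agent chooses $a_t$ and earns $r_t(s_t,a_t)\in[0,w_t]$, where $\sum_t w_t=1$.

Rewards are seen only if they are included in the observations. We write $\mathcal J(\pi)$ for the expected return of a policy and $\mathcal C(\pi)$ for its expected sensing cost. A POMDP is *passive* if $p_t$ does not depend on the action. It is *static* if, in addition, $s_t=s_1$ for all $t$.

### 3.2. Overhead

Given a budget $B$, a policy $\hat\pi$ has *overhead $\lambda$ at accuracy $\varepsilon$* if

$$\mathcal C(\hat\pi)\le\lambda B\qquad\text{and}\qquad \mathcal J(\hat\pi)\ge\sup_{\mathcal C(\pi)\le B}\mathcal J(\pi)-\varepsilon .$$

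An *efficient planner* is a randomized algorithm that receives $B$ and the full tables of a POMDP $M$. It makes each decision in time polynomial in the input length $|M|$. Such a planner can simulate training episodes with hidden states, future transitions or omniscient expert actions revealed. Lower bounds for planners therefore cover polynomial-time learning from these forms of privileged information.

## 4. Informational Rewards for Changing States

We analyze idealized versions of the two rewards of Xie et al., with the state as the target and the exact posterior $q$ as the decoder.

### 4.1. A Forward-Looking Bonus

Start from their Equation (2), discard the terms for past states, and weight the others by $w_{t'}$. An observation at step $t$ that extends the history from $h$ to $h^+$ then earns

$$\sum_{t'\ge t}w_{t'}\log\frac{q(s_{t'}\mid h^+)}{q(s_{t'}\mid h)} .$$

In a passive POMDP the expected total is $\sum_t w_tI(s_t;h_t)$.

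**Theorem 4.1.** *In a passive POMDP, let $\nu$ maximize $\alpha\sum_t w_tI(s_t;h_t)-\mathcal C(\nu)$ over deterministic sensing rules. Choose each action to maximize its posterior expected reward. The resulting policy costs at most $\alpha\log|\mathcal S|$. For every policy $\pi$, its return is at least $\mathcal J(\pi)-\sqrt{\mathcal C(\pi)/(2\alpha)}$.*

Taking $\alpha=B/(2\varepsilon^2)$ gives overhead $\log|\mathcal S|/(2\varepsilon^2)$ for all dynamics and horizons. The proof is in Appendix A.

### 4.2. Temporal Locality

Under their Equation (3), a reading earns $I_b(s_t;y_j)$ in expectation, where $b$ is the current belief. Algorithm 1 follows this reward greedily.

**Algorithm 1** Local sensing (single step)

```
Input: weight α, belief b after the free observation
while some unread sensor j has α · I_b(s_t; y_j) > c_j do
    Read j and update b by Bayes' rule
end while
```

Let $\kappa=\sum_t\max_{s,a}H(s_t\mid s_{t-1}=s,\,a_{t-1}=a)$. Then $\kappa\le T\log|\mathcal S|$ always, and $\kappa\le\log|\mathcal S|$ in static problems.

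**Theorem 4.2.** *In any POMDP, Algorithm 1 has expected cost at most $\alpha\kappa$, however the actions are chosen. For every policy $\pi$, some action policy using only the free observations and Algorithm 1's readings has return at least $\mathcal J(\pi)-6\sqrt{\mathcal C(\pi)/\alpha}$. In a passive POMDP, maximizing posterior expected reward attains this bound.*

The overhead is $36\kappa/\varepsilon^2$. Deciding the test in Algorithm 1 up to a factor of two only doubles the cost bound, so this gives an efficient planner for passive POMDPs. The proof is in Appendix B.

## 5. Theoretical Analysis of Efficient Exploration

The two guarantees agree for static problems and differ by a factor of $T$ in general. We now show that no efficient method closes this gap.

**Notation.** A *timing problem* is a passive POMDP with the following form. Its only sensor costs 1 and shows one designated bit of the state without noise. Its only reward is 1 for correctly guessing, at the last step, a bit that stays fixed throughout the episode.

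**Assumption 5.1** (randomized Exponential Time Hypothesis). No bounded-error randomized algorithm decides 3-SAT with $n$ variables and $n'$ clauses in time $2^{o(n+n')}$.

This form follows from the usual one by sparsification (Impagliazzo et al., 2001).

**Theorem 5.2 (main result).** *Under Assumption 5.1, there is a constant $c>0$ such that no efficient planner guarantees any of the following overheads at accuracy $1/4$:*

1. *$T^{1/150}(\log|\mathcal S|)^a$ on timing problems, for any constant $a$;*
2. *$|M|^{c/(\log\log|M|)^2}$ on timing problems;*
3. *$c\log|\mathcal S|/(\log\log|\mathcal S|)^2$ on static problems.*

Part 3 shows that Algorithm 1 is nearly optimal among efficient planners for fixed states. Parts 1 and 2 show that the guarantee of Theorem 4.1 cannot be approached efficiently for changing states. All three follow from one unconditional reduction.

**Theorem 5.3.** *Given a 3-CNF formula with $n$ variables and $n'$ clauses, set $m=n+2n'$ and $K=\lceil\log_2m\rceil+4$. Let $L\ge6K$ and $d\ge1$ be integers, and let $p$ be a prime in $[2mL^{18},4mL^{18}]$. Set $B=(Kp)^d$ and $G=L/(3K)$. In time $2^{O(dL\log p)}$ one can construct a timing problem with $\log|\mathcal S|=O(dL\log p)$ and $T\le(Kp^7)^d+1$ such that:*

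- *if the formula is satisfiable, some policy has cost $B$ and return $1$;*
- *otherwise, every policy satisfies $\mathcal J(\pi)\le\frac12+\mathcal C(\pi)/(2G^dB)$.*

*For $d=1$ the same holds for a static problem with noisy sensors and unequal costs.*

**Proof idea.** We build a *lock*, a sequence of sensors that protects one secret bit. An agent with a satisfying assignment opens it at cost $Kp$. If there is no such assignment, the lock is no more useful than a single sensor that shows the secret at price $GKp$.

We then protect every sensor of the lock by another lock, to depth $d$. The price gaps multiply. The memory requirements only add, because the chain forgets each inner lock once it ends. This is where a changing state is essential.

We prove Theorem 5.3 in Appendix C and deduce Theorem 5.2 in Appendix D.

## 6. Discussion

For passive dynamics, decoupled exploration extends from fixed to changing states with the same logarithmic overhead, provided computation is free. For efficient agents the overhead becomes polynomial in the horizon. This happens even when the task-relevant information is one unchanging bit, so a perfect information bottleneck does not help. The difficulty lies in choosing which short-lived, individually useless observations to combine.

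**Limitations and future work.** We have not determined the optimal exponent of $T$, which lies between $1/150$ and $1$. Theorem 5.2 is conditional and concerns the worst case, so it does not predict performance on the benchmarks of Xie et al. Our upper bounds assume exact beliefs and sensors that do not disturb the state. It remains open whether quasi-polynomial time allows overhead $T^{\delta}\operatorname{polylog}|\mathcal S|$ for every fixed $\delta>0$.

## A. Proof of Theorem 4.1

The rule that reads nothing has nonnegative objective, and $I(s_t;h_t)\le\log|\mathcal S|$. Hence $\mathcal C(\nu)\le\alpha\log|\mathcal S|$.

Fix a deterministic policy $\pi$, with histories $h'_t$. Since the POMDP is passive, one sensing rule can run both $\nu$ and $\pi$, sharing any reading that both request. Its history is equivalent to $(h_t,h'_t)$, and its cost is at most $\mathcal C(\nu)+\mathcal C(\pi)$. Optimality of $\nu$ and the chain rule give

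$$\alpha\sum_t w_tI_t\le\mathcal C(\pi),\qquad I_t=I(s_t;h'_t\mid h_t).$$

The action $a'_t$ of $\pi$ is a function of $h'_t$. Apply Pinsker's inequality to the true law and the law that makes $s_t$ and $h'_t$ independent given $h_t$. This yields

$$\mathbb E\,r_t(s_t,a'_t)\le\mathbb E\max_a\mathbb E[r_t(s_t,a)\mid h_t]+w_t\sqrt{I_t/2}.$$

Sum over $t$ and apply Jensen's inequality. For randomized $\pi$, condition on its coins and apply Jensen's inequality again. □

## B. Proof of Theorem 4.2

**Cost.** Each reading costs less than $\alpha$ times the expected drop in the entropy of the belief. The transition and free observation at step $t$ raise the expected entropy by at most the $t$-th term of $\kappa$. The entropy starts at zero and stays nonnegative, so the expected cost is at most $\alpha\kappa$.

**Return.** Put $z=\mathcal C(\pi)/\alpha$. We may assume $z<1/36$, since otherwise the bound is trivial. Let $\pi'$ follow $\pi$ until its cost would exceed $\alpha/16$, and then stop reading and act arbitrarily. By Markov's inequality, $\mathcal J(\pi')\ge\mathcal J(\pi)-16z$.

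At each step, run Algorithm 1 to its final belief $b$. Then run $\pi'$ internally and play its action. If $\pi'$ requests a sensor that has been read, give it that reading. Otherwise give it a sample from $\bar f_j=\sum_sb(s)f_j(\cdot\mid s)$.

Let $Q$ be the law of this whole process. Let $P$ be the law when those samples are drawn from $f_j(\cdot\mid s_t)$ instead. The expected return under $P$ is $\mathcal J(\pi')$. Under $Q$ the samples carry no new information, so $b$ is the posterior given everything the agent has seen or generated. In particular, $b(s_t)>0$ almost surely, and $P\ll Q$.

Let $\phi(\ell)=\ell/(1+\ell)$. For $\ell>0$ and $u\ge0$,

$$\phi(\ell)+\phi'(\ell)\,\ell\,(u-1)-\phi(\ell u)=\frac{\ell^2(u-1)^2}{(1+\ell)^2(1+\ell u)}\le(\sqrt u-1)^2,$$

because $(1+\sqrt u)^2\le(1+\ell u)(1+1/\ell)$ by Cauchy–Schwarz. The bound is trivial for $\ell=0$.

Take $\ell$ to be the running likelihood ratio of $P$ to $Q$. It changes only at generated samples, by a factor $u=f_j(y\mid s_t)/\bar f_j(y)$ with conditional mean 1. Moreover,

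$$\mathbb E_y(\sqrt u-1)^2\le D_{\rm KL}\big(f_j(\cdot\mid s_t)\,\|\,\bar f_j\big).$$

The average of the right side over $s_t\sim b$ is $I_b(s_t;y_j)$. This is at most $c_j/\alpha$, since Algorithm 1 left $j$ unread.

Let $Y\le1/16$ be the total cost requested by $\pi'$, divided by $\alpha$. Telescoping $\mathbb E_Q\,\phi(\ell)$ gives

$$\Delta:=\sum\frac{(P-Q)^2}{P+Q}=4\Big(\tfrac12-\mathbb E_Q\,\phi(P/Q)\Big)\le4\,\mathbb E_QY .$$

For every function $g$, Cauchy–Schwarz gives

$$|\mathbb E_Qg-\mathbb E_Pg|^2\le\Delta\,(\mathbb E_Pg^2+\mathbb E_Qg^2).\tag{1}$$

Write $y_Q=\mathbb E_QY$ and $y_P=\mathbb E_PY\le z$. With $g=Y$, (1) gives

$$y_Q-y_P\le\tfrac12\sqrt{y_Q(y_Q+y_P)}\le y_Q/2+y_P/4 .$$

Hence $\Delta\le10z$. Now take $g$ to be the return minus $1/2$. By (1), the expected returns under $P$ and $Q$ differ by at most $\sqrt{5z}$. The total loss is at most $16z+\sqrt{5z}\le6\sqrt z$.

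In a passive POMDP the actions affect neither states nor readings, so maximizing posterior expected reward does at least as well. □

## C. Proof of Theorem 5.3

We first turn the formula into a game about paths (C.1 and C.2). We then turn the game into a lock (C.3) and nest the locks (C.4).

### C.1. The Path Game

Work over $\mathbb F=\mathbb F_p$. Replace each clause by the equation $\ell_1+\ell_2+\ell_3=1+e+e'$. Here the $\ell_i$ are its literals, a negated variable $v$ is written $1-v$, and $e,e'$ are new unknowns. The formula is satisfiable exactly when these $n'$ equations in $m$ unknowns have a 0/1 solution.

Put $k=K-3$ and $D_i=2^{k-i}$, so that $m\le D_1\le2m$ and $D_k=1$. Let $\mathcal P_i$ be the space of polynomials of degree less than $D_i$. Represent the unknowns by the values $A(1),\dots,A(m)$ of some $A\in\mathcal P_1$. The equations become $u_j(A)=b_j$ for linear functionals $u_j$. Let $Z(X)=\prod_{i=1}^m(X-i)$.

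The *challenges* are independent uniform field elements: $\theta_0$ for round 0, and $\beta_i,\theta_i$ for round $i=1,\dots,k$. They define linear functionals $w^i_0,w^i_1,\bar w^i$ on $\mathcal P_i$. Set

$$w^1_0=\sum_j\theta_0^ju_j,\qquad w^1_1=0,\qquad v^*=\sum_j\theta_0^jb_j,\qquad \bar w^i=w^i_0+\theta_iw^i_1 .$$

For $i>1$, define $w^i_0$ and $w^i_1$ by

$$\bar w^{i-1}(P_0+X^{D_i}P_1)=w^i_0(P_0)+w^i_1(P_1)\qquad(P_0,P_1\in\mathcal P_i).\tag{2}$$

For each $x\in\mathbb F$, define a layered directed graph $\Gamma_x$ with $K$ rounds of edges. Nodes in different layers are distinct.

- **Entry.** One edge joins the source to a start node.
- **Round 0.** Each $(a_0,a_1)$ with $a_0^2-a_0=Z(x)a_1$ labels an edge from the start node to $(a_0,a_1,v^*)$.
- **Round $i=1,\dots,k$.** Each $(a_0,a_1,v_{00},v_{01},v_{10},v_{11})\in\mathbb F^6$ labels an edge. Its tail is $(a_0,a_1,v_{00}+v_{11})$ if $i=1$, and $(a_0+x^{D_i}a_1,\ v_{00}+v_{11})$ if $i>1$. Its head is
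$$\big(a_0+\beta_ia_1,\ \ v_{00}+\beta_iv_{01}+\theta_i(v_{10}+\beta_iv_{11})\big).$$
- **Exit.** Each constant $a\in\mathcal P_k=\mathbb F$ labels an edge from $(a,\bar w^k(a))$ to the sink.

The prover is given the entry edge. In each round $0,\dots,k$, it chooses at most $L$ labels for every $x$, and only then learns that round's challenges. It next chooses at most $L$ exit labels, common to all $x$. Finally $x$ is drawn uniformly. The prover wins if its edges connect source and sink in $\Gamma_x$, ignoring directions.

### C.2. Analysis of the Game

Put $\eta=L^{-3}$ and $\rho=D_1/p\le L^{-18}$. A *list* $\Lambda$ assigns to each $x\in\mathbb F$ a set $\Lambda(x)$ of at most $L$ elements. The *agreement* of a function $g$ with $\Lambda$ is $\Pr_x[g(x)\in\Lambda(x)]$.

**Lemma C.1.** *Fewer than $2L^4$ polynomials in $\mathcal P_1$ have agreement greater than $\eta$ with a given list of field elements.*

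*Proof.* Suppose $2L^4$ of them do. At each $x$, the number that take a value in $\Lambda(x)$ is at most $L$ plus the number of pairs that coincide at $x$. Averaging over $x$ gives $2L<L+2L^8\rho$, which is false. □

The next lemma shows that random folding increases agreement only additively. A multiplicative loss of $L$ per round would be too large for our purposes.

**Lemma C.2.** *Let $\mathcal V$ be a linear space of functions $\mathbb F\to\mathbb F^3$ whose nonzero members vanish on at most a $\rho$ fraction of points. Let $\Lambda$ be a list of pairs in $\mathbb F^3\times\mathbb F^3$, and suppose every $(g,g')\in\mathcal V^2$ has agreement at most $\gamma$ with it. Define*

$$\Lambda_\beta(x)=\{a+\beta a':(a,a')\in\Lambda(x)\}.$$

*For all but at most $2L^{15}$ values of $\beta$, every $g\in\mathcal V$ has agreement at most $\gamma+\eta$ with $\Lambda_\beta$.*

*Proof.* Suppose more than $2L^{15}$ values are bad. For each bad $\beta$, fix $g_\beta\in\mathcal V$ with agreement greater than $\gamma+\eta$. At each point $x$ of agreement, fix a *witness* $(a,a')\in\Lambda(x)$ with $a+\beta a'=g_\beta(x)$.

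For $e\in\Lambda(x)$, let $f(x,e)$ be the fraction of bad $\beta$ whose witness at $x$ is $e$. Then $\mathbb E_x\sum_ef(x,e)>\eta$. Hölder's inequality gives

$$\mathbb E_x\sum_ef(x,e)^3\ge\eta^3/L^2=L^{-11}=:\tau .$$

The left side is the probability that three independent uniform bad values $\beta',\beta'',\beta$ have a common witness at a uniform $x$. The case $\beta'=\beta''$ contributes at most $\tau/4$. So we can fix $\beta'\ne\beta''$ for which the probability over $\beta$ and $x$ is at least $3\tau/4$.

Let $g,g'\in\mathcal V$ solve $g+\beta'g'=g_{\beta'}$ and $g+\beta''g'=g_{\beta''}$. A common witness at $x$ must equal $(g(x),g'(x))$, and then $g_\beta(x)=g(x)+\beta g'(x)$. Since $\rho\le\tau/4$, at least a $\tau/2$ fraction of the bad $\beta$ satisfy this on more than a $\rho$ fraction of points. Hence $g_\beta=g+\beta g'$ for every $\beta$ in a set $W$ of more than $L^4$ bad values.

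If $(g(x),g'(x))\notin\Lambda(x)$, then each pair in $\Lambda(x)$ folds to $g(x)+\beta g'(x)$ for at most one $\beta$. The average over $\beta\in W$ of the agreement of $g_\beta$ with $\Lambda_\beta$ is therefore at most $\gamma+L/|W|<\gamma+\eta$. This contradicts badness. □

**Lemma C.3.** *If the formula is satisfiable, the prover can always win using one label per round for each $x$ and one exit label. Otherwise every prover wins with probability at most $1/L$.*

*Proof.* Suppose there is a 0/1 solution, and let $A$ be its interpolating polynomial of degree less than $m$. Start with $P_0=A$ and $P_1=(A^2-A)/Z$, both in $\mathcal P_1$. In round 0 choose $(P_0(x),P_1(x))$.

In round $i$ choose $a_h=P_h(x)$ and $v_{gh}=w^i_g(P_h)$ for $g,h\in\{0,1\}$. The head of this edge is $(R(x),\bar w^i(R))$, where $R=P_0+\beta_iP_1$. If $i<k$, split $R=P_0+X^{D_{i+1}}P_1$ to obtain the next pair. Consecutive edges meet, by $w^1_0(A)=v^*$ and (2). After round $k$, the polynomial $R$ is a constant, which serves as the exit label for every $x$.

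Now suppose there is no 0/1 solution. We may fix the prover's coins. Let $V_i(x)$ be the set of round-$i$ heads reachable from the source by a *directed* path of chosen edges. Define

$$\Phi_0=\max_{P_0,P_1\in\mathcal P_1}\Pr_x\big[(P_0(x),P_1(x),w^1_0(P_0))\in V_0(x)\big],$$

$$\Phi_i=\max_{R\in\mathcal P_i}\Pr_x\big[(R(x),\bar w^i(R))\in V_i(x)\big]\qquad(i\ge1).$$

*Round 0.* Suppose a pair attains a value greater than $\eta$, which exceeds $2\rho$. Then $P_0^2-P_0=ZP_1$ holds at more than $2D_1$ points, so it holds identically. Thus $P_0$ is 0/1-valued on $\{1,\dots,m\}$ and must violate some equation.

By Lemma C.1, $P_0$ is one of fewer than $2L^4$ polynomials determined before $\theta_0$ is drawn. For each one that violates an equation, the required equality $w^1_0(P_0)=v^*$ holds for at most $m$ values of $\theta_0$. Therefore

$$\mathbb E\Phi_0\le\eta+2L^4m/p\le2\eta .$$

*Round $i\ge1$.* Condition on the game up to the prover's choice in this round. Let $\Lambda(x)$ contain the pair

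$$\big((a_0,v_{00},v_{10}),\ (a_1,v_{01},v_{11})\big)$$

for each chosen edge whose tail lies in $V_{i-1}(x)$. Let $\mathcal V$ consist of the functions $g_R(x)=(R(x),w^i_0(R),w^i_1(R))$ for $R\in\mathcal P_i$. By the definition of the tails and (2), each pair $(g_{P_0},g_{P_1})$ has agreement at most $\Phi_{i-1}$ with $\Lambda$.

By Lemma C.2, every $g_R$ has agreement at most $\Phi_{i-1}+\eta$ with $\Lambda_{\beta_i}$, except with probability $2L^{15}/p\le\eta$ over $\beta_i$. Fix a $\beta_i$ for which this holds. Then

$$V_i(x)=\{(a,\ v_0+\theta_iv_1):(a,v_0,v_1)\in\Lambda_{\beta_i}(x)\}.$$

A polynomial $R$ can attain a value greater than $\eta$ in $\Phi_i$ only if it has agreement greater than $\eta$ with the first coordinates of $\Lambda_{\beta_i}$. There are fewer than $2L^4$ such polynomials, and they do not depend on $\theta_i$.

Fix such an $R$ and a point $x$. A triple different from $g_R(x)$ maps to $(R(x),\bar w^i(R))$ for at most one value of $\theta_i$. Summing over these polynomials and over the at most $L$ triples, the expected additional agreement is at most $2L^5/p\le\eta$. Altogether,

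$$\mathbb E\Phi_i\le\mathbb E\Phi_{i-1}+3\eta .$$

*Exit.* Each exit label completes a directed path for at most a $\Phi_k$ fraction of the points $x$. A directed source–sink path therefore exists with probability at most $L\,\mathbb E\Phi_k\le(3k+2)/L^2$.

It remains to handle undirected paths. Distinct labels in round 0 have distinct heads. In round $i\ge1$, two distinct labels share a head with probability at most $2/p$, because some coordinate of the difference is a nonzero polynomial of degree at most 2 in $(\beta_i,\theta_i)$. So two chosen non-exit edges of $\Gamma_x$ share a head with probability at most $kL^2/p\le1/L^2$.

If none do, every node except the sink has at most one incoming chosen edge. The set of nodes reachable by directed paths is then closed under crossing chosen non-exit edges in either direction. An undirected source–sink path thus implies a directed one. The prover wins with probability at most $(3k+3)/L^2\le1/L$. □

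### C.3. The Lock

A lock with secret bit $\sigma$ privately draws $x$, all the challenges, and two seeds $\xi,\xi'$, independently and uniformly.

- The seed $\xi$ assigns $2L$-wise independent uniform bits $\varphi(v)$ to all nodes other than the source and sink. Set $\varphi(\text{source})=0$ and $\varphi(\text{sink})=\sigma$.
- The seed $\xi'$ assigns $L$-wise independent uniform bits $\psi(e)$ to all pairs $e=(\text{round},\text{label})$.

Each seed needs $O(L\log p)$ bits. Take a random polynomial of degree less than $2L$ over the smallest binary field with at least $Kp^6$ elements, and keep one bit of each value.

In rounds $0,\dots,k$ there is a sensor of cost 1 for each $y\in\mathbb F$ and each label of $\Gamma_y$ in that round. In the entry and exit rounds there is one sensor of cost $p$ for each label. Sensors are offered one per step, round by round.

A sensor is *live* if it belongs to the entry or exit round, or if $y=x$. The live sensor for edge $e$ of $\Gamma_x$ shows

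$$\varphi(\operatorname{tail}e)\oplus\varphi(\operatorname{head}e)\oplus\psi(e).$$

Every other sensor shows a fresh fair coin. After each round, its challenges are announced for free. After the exit round, $x$ and $\xi'$ are announced.

If the formula is satisfiable, the agent buys the entry sensor and the sensors prescribed by Lemma C.3, at total cost $Kp$. At the end it selects the live readings, removes the pads $\psi$, and adds along the path to recover $\sigma$.

**Lemma C.4.** *If the formula is unsatisfiable, there is a simulator that reproduces the lock's interaction with any agent exactly, and that consults $\sigma$ with probability at most $\mathbb E[\mathrm{cost}]/(GKp)$.*

*Proof.* Say that the lock *overflows* when the agent requests an $(L+1)$-st live sensor. Say that it is *solved* if the exit round ends without overflow and the live edges bought connect source and sink. The simulator runs the lock with secret 0 until one of these events occurs. It then consults $\sigma$, before making any further output. It resamples $(\xi,\xi')$ from their conditional law given $\sigma$, $x$, the challenges and the interaction so far, and continues as the true lock.

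*Exactness.* Until overflow, the pads $\psi$ make all readings independent fair coins, even given $\sigma$, $x$, $\xi$ and the challenges. The interaction up to either event therefore has the correct law, and resampling makes the continuation correct.

If neither event occurs, we must also check the announcement of $\xi'$. Fix $x$, the challenges and such a transcript. Its live edges touch at most $2L$ nodes other than source and sink, and their bits are independent and uniform. Flip the bit of every node in the sink's connected component, which does not contain the source. This changes $\sigma$ and preserves every reading. Hence the joint probability of this transcript and any value of $\xi'$ is the same for both secrets.

*Overflow.* Consider an ideal run in which the agent receives the true challenges and a fair coin for every reading. This run is independent of $x$. We can couple it to agree with the real run until overflow.

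Fix the ideal run. Let $C_j$ be its cost after $j$ purchases and $C$ its total cost. Summed over all $x$, the number of live purchases among the first $j$ equals $C_j$. So at most a $C_j/(Lp)$ fraction of the points $x$ have overflowed by then. The real cost, averaged over $x$, is therefore at least

$$\sum_j(C_j-C_{j-1})\Big(1-\frac{C_{j-1}}{Lp}\Big)_+\ \ge\ \int_0^C\Big(1-\frac z{Lp}\Big)_+dz\ \ge\ \frac12\min\{C,Lp\}.$$

The conditional probability of overflow is at most $\min\{C,Lp\}/(Lp)$. Averaging over the ideal run gives $\Pr[\text{overflow}]\le2\,\mathbb E[\mathrm{cost}]/(Lp)$.

*Solving.* This requires buying the entry sensor, which costs $p$ and precedes every challenge. Condition on that purchase. The ideal run defines a prover for the path game: keep the first $L$ labels bought for each point in each round, and the first $L$ exit labels. If the lock is solved, this prover wins. By Lemma C.3,

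$$\Pr[\text{solved}]\le\Pr[\text{entry bought}]/L\le\mathbb E[\mathrm{cost}]/(Lp).$$

The two probabilities sum to at most $3\,\mathbb E[\mathrm{cost}]/(Lp)=\mathbb E[\mathrm{cost}]/(GKp)$. □

**Unit costs.** Replace each sensor of cost $p$ by $p$ consecutive sensors of cost 1. The first $p-1$ show fresh coins, and the last makes their parity equal to the original value. Buying all of them recovers that value. Any proper subset is uniform, so they can be simulated by buying the original sensor only when all $p$ are bought. Lemma C.4 therefore still holds. The resulting lock has at most $Kp^7$ steps.

### C.4. Nesting the Locks

Let $M_0$ draw a uniform bit, offer a unit-cost sensor that shows it, and ask for a guess at the next step. Every policy for $M_0$ satisfies $\mathcal J\le\frac12+\frac12\mathcal C$.

Obtain $M_d$ from $M_{d-1}$ by replacing each sensing step with an independent unit-cost lock whose secret is that step's sensor value. The state of $M_{d-1}$ is frozen while this lock runs. Announcements are delivered in the free observation of the following step. At the final guessing step, the sensor shows 0.

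If the formula is satisfiable, a policy for $M_{d-1}$ can be run in $M_d$ by opening the lock of each sensor it requests. This multiplies its cost by $Kp$. By induction, return 1 is attainable at cost $B=(Kp)^d$.

If the formula is unsatisfiable, take any policy for $M_d$. Run it in $M_{d-1}$ using the simulator of Lemma C.4 for each lock, and buy the current sensor exactly when the simulator consults its secret. The return is unchanged. Apply the lemma conditionally on the past and the current secret, and sum over the locks. This shows that the expected cost falls by a factor of at least $GKp$. After $d$ repetitions we reach $M_0$, and so

$$\mathcal J(\pi)\le\frac12+\frac{\mathcal C(\pi)}{2(GKp)^d}=\frac12+\frac{\mathcal C(\pi)}{2G^dB}.$$

At any time only $d$ locks are in progress. The state stores the original bit. For each lock in progress, it also stores $x$, the challenges, the seeds, a running parity and the current sensor value. This takes $O(dL\log p)$ bits. The position within each lock is determined by $t$. The state is thus a passive Markov chain, and the sensor shows one of its bits without noise. The horizon is at most $(Kp^7)^d+1$, and enumeration produces all the tables in time $2^{O(dL\log p)}$.

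For the static version with $d=1$, omit the conversion to unit costs and treat the fresh coins as sensor noise. The state consists of $\sigma$, $x$, the challenges and the seeds, and it never changes. □

## D. Proof of Theorem 5.2

Suppose an efficient planner has overhead at most $G^d/10$ at accuracy $1/4$ on the instances of Theorem 5.3. Its return is at least $3/4$ if the formula is satisfiable, and at most $11/20$ otherwise. A constant number of simulated episodes then decides satisfiability with bounded error in time $2^{O(dL\log p)}$. This contradicts Assumption 5.1 whenever $dL\log p=o(m)$.

Each choice below has $\log p=O(\log m)$ and meets this condition. Take $m$ sufficiently large.

1. Let $L=\lceil m^{1/2}\rceil$ and $d=\lceil m^{1/3}\rceil$. Then $p\le4L^{20}$, so $T\le L^{141d}$. Also $\log|\mathcal S|\le m$ and $G=L^{1-o(1)}$. Therefore
$$T^{1/150}(\log|\mathcal S|)^a\le L^{(0.94+o(1))d}\le G^d/10 .$$

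2. Let $L=6K$ and $d=\lceil m^{1/2}\rceil$, so $G=2$. Then $d\le\log_2|M|=O(d\log^2m)$, and hence $\log\log|M|=\Theta(\log m)$. For small enough $c$, we have $|M|^{c/(\log\log|M|)^2}\le2^d/10$.

3. Let $L=\lceil m^{1/2}\rceil$ and $d=1$, and use the static version. Then $\log|\mathcal S|=\Theta(L\log m)$ and $G=\Theta(L/\log m)$. For small enough $c$, we have $c\log|\mathcal S|/(\log\log|\mathcal S|)^2\le G/10$. □
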